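\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cX}{\mathcal X}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp error bounds for the random compression\\ of far-field kernel matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hierarchical random compression method of Chen and Cai compresses a far-field kernel matrix from $c$ uniformly sampled columns. Let $\delta$ be the distance between targets and sources, $\eta$ the diameter-distance ratio and $k$ the wave number. Their analysis bounds the relative error in excess of the best rank-$K$ error by $O(K^{1/4}\eta^{1/2}(1+k\delta)^{1/2}c^{-1/4})$. For the three-dimensional Laplace and Helmholtz kernels we improve this to $O(\eta^2(1+k\delta)c^{-1/2})$. The bound holds for arbitrary point sets and for all ranks at once, and a lower bound in the Frobenius norm matches it in $\eta$, $k$ and $c$. We also find the sharp order for general asymptotically smooth kernels, and a sharp dimension-independent bound for a class of radial kernels. The same estimates hold when the rows are sampled as well. Finally, we give a cross approximation that reaches this accuracy from the sampled rows and columns alone, without a matrix inverse or a regularization parameter.
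\end{abstract}

\section{Introduction}

Integral equations, particle simulations and kernel methods in statistics all require sums of the form
\begin{equation}
\sum_{j=1}^N \cK(x_i,y_j)\,q_j,\qquad i=1,\dots,M,
\end{equation}
with targets $x_i$ and sources $y_j$ in $\R^d$. Direct evaluation takes $O(MN)$ operations. Fast methods split the matrix $[\cK(x_i,y_j)]$ into blocks, and replace each block of well-separated points by one of low rank. The factors may come from series expansions \cite{GR,Ha}, equivalent or proxy points \cite{YBZ,YXY}, or adaptive pivoting \cite{Be}.

Random sampling is a simpler way to obtain them. Frieze, Kannan and Vempala \cite{FKV} and Drineas, Kannan and Mahoney \cite{DKM} sample columns in proportion to their squared norms, which requires a pass over the whole matrix. Chen and Cai \cite{CC} observed that uniform sampling is nearly as good for a far-field block, and built the hierarchical random compression method (HRCM) on this observation. By their main theorem, on the order of $K\eta^2(1+k\delta)^2\epsilon^{-4}$ columns suffice for an excess relative error $\epsilon$ at rank $K$. That theorem concerns a simplified projector. The projector their algorithm computes, which also samples rows, was not analysed.

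Other analyses of uniform sampling need assumptions that separation does not supply. Chiu and Demanet \cite{CD} and March and Biros \cite{MB} assume incoherence, and Cortinovis and Ying \cite{CY} assume a combination of incoherence and sparsity. A far-field block can be very coherent, for instance when all but a few sources lie in a plane. The geometric bounds of Cai, Chow and Xi \cite{CCX} involve the covering radius of the sample and, in the two-sided case, the norm of a pseudoinverse. Faster rates than that of \cite{DKM} are known under conditions on spectral gaps, eigenvalue decay or sub-Gaussian tails \cite{BBZ,MYJ,RW}. Arguments based on regularized covariances and leverage scores \cite{RCR,CMM} can reach the power $c^{-1/2}$, up to a logarithm and a factor that grows with the rank or the effective dimension. As far as we know, none of these results determines how the error depends on the separation and the wave number.

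In this paper we determine that dependence, with no assumption on how the points are distributed. For the kernel $e^{ik|x-y|}/|x-y|$ in $\R^3$, $k\ge0$, the projector $\tilde\Pi_K$ of \cite{CC} satisfies
\begin{equation}\label{eq:intro}
\E\|A-\tilde\Pi_KA\|_\xi\le\|A-A_K\|_\xi+O\Big(\frac{\eta^2(1+k\delta)}{\sqrt c}\Big)\|A\|_F,\qquad \xi=2,F .
\end{equation}
Thus on the order of $\eta^4(1+k\delta)^2\epsilon^{-2}$ columns suffice, whatever the rank. Theorem \ref{thm:main} proves this with high probability, extends it to other kernels, and covers the projector that the HRCM actually computes. Theorem \ref{thm:lower} shows that no approximation within the span of the sampled columns does better. The proof compares the square roots of the exact and sampled Gram matrices, where \cite{CC,DKM} compare the Gram matrices themselves. It also leads to a cross approximation in which polar factors replace the usual pseudoinverse.

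Section 2 describes the kernels and the algorithms. Section 3 contains the upper and lower bounds for a single block. Section 4 carries the upper bound over to the hierarchical method, and Section 5 discusses what remains open.

\section{Random algorithms for a far-field block}

We write $A^{(j)}$ and $A_{(i)}$ for the columns and rows of a complex matrix, $|x|$ for Euclidean length, and $A_K$ for a rank-$K$ truncated SVD of $A$. The index $\xi$ is always $2$ or $F$. If $B=U\Sigma V^*$ is a compact SVD, its polar factors are
\[
\langle B\rangle=(BB^*)^{1/2}=U\Sigma U^*,\qquad O_B=UV^* .
\]
They satisfy $B=\langle B\rangle O_B$, $BO_B^*=\langle B\rangle$ and $\|O_B\|_2\le1$.

In Sections 2 and 3 the targets and sources are arbitrary points of two closed balls of diameter $a$, with centers $x_*$ and $y_*$. We fix $\eta_0\in[1/2,1)$ and set
\[
\delta=|x_*-y_*|,\qquad \eta=a/\delta\le\eta_0,\qquad A=[\cK(x_i,y_j)]\in\C^{M\times N}.
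\]
We also use the slightly larger region
\[
\Omega=\{(x,y):|x-x_*|\le a/2,\ |y-y_*|\le a/(2\eta_0)\},
\]
on which $(1-\eta_0)\delta/2\le|x-y|\le2\delta$.

\subsection{Three classes of kernel functions}

Each class comes with a number $\rho$, which will turn out to govern the error.

\medskip\noindent\textbf{(K1) Asymptotically smooth kernels.} This is the class of \cite{CC}. For some $k,\tau\ge0$,
\begin{equation}\label{eq:smooth}
|\partial_x^\alpha\partial_y^\beta\cK(x,y)|\le\Lambda_n(1+k|x-y|)^n|x-y|^{-n-\tau}\quad\text{on }\Omega,\qquad n=|\alpha|+|\beta|.
\end{equation}
As in \cite{CC}, the constants will involve a lower bound on the entries, $|A_{ij}|\ge m_0\delta^{-\tau}$ with $m_0>0$. We put
\[
\theta=\eta(1+k\delta),\qquad \rho=\theta^2\ \text{ if }\theta\le1,\qquad\rho=\theta^{d/2}\ \text{ if }\theta\ge1 .
\]

\noindent\textbf{(K2) The Laplace and Helmholtz kernels.} Here $d=3$ and $\cK(x,y)=e^{ik|x-y|}/|x-y|$ with $k\ge0$. The opposite sign of $k$ follows by conjugation. We put
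\[
\rho=\eta^2(1+k\delta).
\]

\noindent\textbf{(K3) Mixtures of Gaussians in any dimension.} Here $\cK(x,y)=\phi(|x-y|)$, where $\phi(s)=\int_0^\infty e^{-ts^2}d\mu(t)$ for a nonzero positive measure $\mu$, and $\phi((1-\eta_0)\delta)\le\kappa\,\phi(2\delta)<\infty$. Examples are $s^{-\tau}$ and, for bounded $\lambda\delta$, the functions $e^{-\lambda s}/s$ and $e^{-\lambda^2s^2}$. We put
\[
\rho=\eta^2 .
\]

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. These depend only on $\eta_0,d,\tau,m_0$ and the $\Lambda_n$ in (K1), only on $\eta_0$ in (K2), and only on $\kappa$ in (K3). In all three cases
\begin{equation}\label{eq:entries}
m\le|A_{ij}|\le\kappa m,\qquad\kappa\lesssim1,
\end{equation}
where $m=m_0\delta^{-\tau}$, $m=1/(2\delta)$ and $m=\phi(2\delta)$, respectively.

\subsection{Compression algorithms}

Let $S\in\R^{N\times c}$ have independent columns, each equal to $\sqrt{N/c}$ times a uniformly random coordinate vector. Define $T\in\R^{M\times r}$ in the same way, independently of $S$. The sampled columns are $C=AS$. Chen and Cai consider two orthogonal projectors.
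\begin{itemize}
\item $\tilde\Pi_K$ projects onto the range of $C_K$. This is the projector in their theorem.
\item $\Pi_K$ projects onto the range of $CV_K$, where the columns of $V_K$ are the leading $\min\{K,\rank T^*C\}$ right singular vectors of $T^*C$. This is the subspace found in Steps 1--5 of their Algorithm 1.
\end{itemize}
Applying either projector to $A$ exactly requires all entries of $A$, and \cite{CC} uses a Monte Carlo product at this point. We use the following construction instead.

\begin{definition}[Polar cross approximation]
For $B\in\C^{M\times N}$, let $R=T^*B$ and $W=T^*BS$, and set
\begin{equation}
\cX(B)=BS\,O_W^*\,O_R .
\end{equation}
\end{definition}

The classical cross approximation is $BS\,W^+R=BS\,O_W^*\langle W\rangle^+R$. The new one replaces $\langle W\rangle^+$ by $\langle R\rangle^+$. The singular values then cancel, and only singular vectors are needed.

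\begin{algo}[Compression of a far-field block]\label{alg}\leavevmode
\begin{enumerate}
\item Fix any pivot $(i_0,j_0)$. Let $L=A^{(j_0)}A_{(i_0)}/A_{i_0j_0}$ and $E=A-L$.
\item Draw $S$ and $T$, and evaluate $ES$ and $T^*E$.
\item Compute the compact SVDs of $T^*E$ and $T^*ES$.
\item Return $\hat A=L+\cX(E)$ in factored form.
\end{enumerate}
\end{algo}

The algorithm reads $c+1$ columns and $r+1$ rows of $A$, and does not use the coordinates of the points. For $c=r\le\min\{M,N\}$ it takes $O(c^2(M+N))$ operations. A product with $\hat A$ then takes $O(c(M+N))$.

\section{Error analysis for a far-field block}

For $M\asymp N$ and kernels of class (K1), Theorem 3 of \cite{CC} gives
\begin{equation}\label{eq:old}
\E\|A-\tilde\Pi_KA\|_F^2-\|A-A_K\|_F^2\lesssim\theta\sqrt{K/c}\,\|A\|_F^2,
\end{equation}
and the same bound without $\sqrt K$ in the spectral norm. It comes from an estimate of $\|AA^*-CC^*\|_F$. We work instead with
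\[
D(B,B')=\|\langle B\rangle-\langle B'\rangle\|_F,
\]
which is defined whenever $B$ and $B'$ have the same number of rows. For any matrix $H$ we have $\|HB\|_\xi=\|H\langle B\rangle\|_\xi$, and also $B-B'O_{B'}^*O_B=(\langle B\rangle-\langle B'\rangle)O_B$. Therefore
\begin{align}
\big|\,\|HB\|_\xi-\|HB'\|_\xi\big|&\le\|H\|_2\,D(B,B'),\label{eq:D1}\\
\|B-B'O_{B'}^*O_B\|_F&\le D(B,B').\label{eq:D2}
\end{align}

\subsection{Uniform sampling and matrix square roots}

This subsection concerns general matrices.

\begin{definition}
For $B\in\C^{M\times N}$ let
\begin{gather*}
\gamma(B)=\min_{B=UV}\ \max_i|U_{(i)}|\,\max_j|V^{(j)}|,\qquad \Gamma(B)=\sqrt{MN}\,\gamma(B),\\
\nu(B)^2=\min\{\tr G:\ N B^{(j)}B^{(j)*}\preceq G\text{ for all }j\}.
\end{gather*}
\end{definition}

The quantity $\gamma$ is the well-known factorization norm, also called the max-norm \cite{FS}. It does not increase when rows or columns are deleted, repeated, or multiplied by scalars of modulus at most one. It is submultiplicative for the entrywise product, as one sees by taking tensor products of the factors. For a matrix of rank one it is the largest modulus of an entry.

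If $B=UV$, we may take $G=N\max_j|V^{(j)}|^2\,UU^*$. This gives
\begin{equation}\label{eq:nu}
\nu(B)\le\sqrt N\,\|U\|_F\max_j|V^{(j)}| .
\end{equation}
From this and the definitions, for every outcome of the sampling,
\begin{equation}\label{eq:chain}
\|B\|_F,\ \|BS\|_F\le\nu(B)\le\Gamma(B),\qquad \Gamma(BS),\ \Gamma(T^*B)\le\Gamma(B)=\Gamma(B^*).
\end{equation}

We say that a random variable $Z\ge0$ has \emph{size at most} $s$ if
\[
\E Z^2\le s^2\quad\text{and}\quad\Pr[Z>6s\sqrt\ell]\le2e^{-\ell}\ \text{ for all }\ell>0 .
\]
For tail bounds we use Pinelis' inequality in the form of \cite[Lemma 2]{SZ}. Let $\zeta$ be a random element of a Hilbert space with $\|\zeta\|\le b$ and $\E\|\zeta\|^2\le\sigma^2$. Then, with probability at least $1-2e^{-\ell}$, the mean of $c$ independent copies of $\zeta$ lies within $2b\ell/c+\sigma\sqrt{2\ell/c}$ of $\E\zeta$.

\begin{lemma}\label{lem:root}
For every $B$ with $N$ columns, $D(B,BS)$ has size at most $\nu(B)/\sqrt c$.
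\end{lemma}

\begin{proof}
We first show that, for $X\succ0$ and $Y\succeq0$,
\begin{equation}\label{eq:hell}
\|X-Y\|_F\le\|X^{-1/2}(Y^2-X^2)X^{-1/2}\|_F .
\end{equation}
This is a matrix form of the comparison between the Hellinger and $\chi^2$ distances. Such comparisons are familiar in quantum information; see \cite{FO}. Put $H=YX^{-1}Y$. The square of the right side is $\tr H^2-2\tr Y^2+\tr X^2$. Subtracting the square of the left side leaves
\[
\tr H^2-3\tr Y^2+2\tr XY=\|H-Y\|_F^2+2\tr\big(Y(H-2Y+X)\big).
\]
This is nonnegative, because $H-2Y+X=(Y-X)X^{-1}(Y-X)\succeq0$.

Let $G$ attain $\nu=\nu(B)$. The columns of $B$ lie in the range of $G$. After restricting to that range we may assume $G\succ0$. For $t>0$ put
\[
X=(BB^*+tG)^{1/2},\qquad Y=(BSS^*B^*+tG)^{1/2}.
\]
The square root is operator monotone, so $X\succeq\langle B\rangle$. Hence
\[
\|X-\langle B\rangle\|_F^2=t\tr G-2\tr\big(\langle B\rangle(X-\langle B\rangle)\big)\le t\nu^2 .
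\]
The same holds for $Y$ and $\langle BS\rangle$. By \eqref{eq:hell},
\begin{equation}\label{eq:reg}
D(B,BS)\le2\nu\sqrt t+\|Z\|_F,\qquad Z=X^{-1/2}(BSS^*B^*-BB^*)X^{-1/2}.
\end{equation}

Let $z=\sqrt NB^{(j)}$ with $j$ uniform, and let $\zeta=X^{-1/2}zz^*X^{-1/2}$. Then $Z$ is the mean of $c$ independent copies of $\zeta-\E\zeta$. Since $zz^*\preceq G$,
\[
\|\zeta\|_F^2=z^*X^{-1}zz^*X^{-1}z\le z^*X^{-1}GX^{-1}z .
\]
We have $\E zz^*=BB^*\preceq X^2$, $tG\preceq X^2$ and $|z|^2\le\nu^2$. It follows that
\[
\E\|\zeta\|_F^2\le\tr(GX^{-1}BB^*X^{-1})\le\nu^2,\qquad\|\zeta\|_F\le\nu/\sqrt t .
\]
In particular $\E\|Z\|_F^2\le\nu^2/c$, and letting $t\to0$ in \eqref{eq:reg} gives the mean-square bound. For the tail take $t=\ell/c$. Pinelis' inequality gives $D(B,BS)\le(4+\sqrt2)\nu\sqrt{\ell/c}$ with probability at least $1-2e^{-\ell}$.
\end{proof}

\begin{theorem}\label{thm:cross}
For every $B\in\C^{M\times N}$ we have $\|B-\cX(B)\|_F\le Z_1+Z_2$, where $Z_1$ has size at most $\Gamma(B)/\sqrt c$ and $Z_2$ has size at most $2\Gamma(B)/\sqrt r$. Moreover, for every $B'\in\C^{M\times N}$,
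\begin{equation}\label{eq:robust}
\big(\E\|B-\cX(B)\|_F^2\big)^{1/2}\le7\|B-B'\|_F+\Big(\frac1{\sqrt c}+\frac2{\sqrt r}\Big)\Gamma(B').
\end{equation}
\end{theorem}

\begin{proof}
Let $R=T^*B$, $W=RS$ and $Y=O_W^*O_R$. For every $X\in\C^{M\times r}$,
\[
B-BSY=X(R-WY)+(B-XR)-(BS-XW)Y .
\]
If $\|X\|_2\le1$, then \eqref{eq:D2} and $\|Y\|_2\le1$ give
\begin{equation}\label{eq:three}
\|B-\cX(B)\|_F\le D(R,W)+\|B-XR\|_F+\|BS-XW\|_F .
\end{equation}
Conditionally on $T$, Lemma \ref{lem:root} and \eqref{eq:chain} show that $Z_1=D(R,RS)$ has size at most $\Gamma(B)/\sqrt c$.

Next condition on $S$ and put $J=[B,\ BS]$, so that $T^*J=[R,\ W]$. Apply \eqref{eq:D2} to $J^*$ and $J^*T$, and take adjoints. This gives an $X$ with $\|X\|_2\le1$ and $\|J-XT^*J\|_F\le D(J^*,J^*T)$. For this $X$ the last two terms of \eqref{eq:three} sum to at most $Z_2=\sqrt2\,D(J^*,J^*T)$. If $B=UV$ attains $\gamma(B)$, then $J^*=[V,\ VS]^*U^*$, and \eqref{eq:nu} gives $\nu(J^*)\le\sqrt2\,\Gamma(B)$. By Lemma \ref{lem:root}, $Z_2$ has size at most $2\Gamma(B)/\sqrt r$.

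To prove \eqref{eq:robust}, put $H=B-B'$ and use in \eqref{eq:three} the matrix $X$ constructed for $B'$. The Araki--Yamagami inequality \cite{AY} states that $D(P,P')\le\sqrt2\|P-P'\|_F$ for matrices of equal shape. So the right side of \eqref{eq:three} exceeds the same expression for $B'$ by at most
\[
\|H\|_F+\|HS\|_F+(1+\sqrt2)\big(\|T^*H\|_F+\|T^*HS\|_F\big).
\]
Each of these four norms has mean square $\|H\|_F^2$, and $4+2\sqrt2<7$.
\end{proof}

Estimate \eqref{eq:robust} shows that fixed errors in the entries are amplified by at most a constant, however ill-conditioned $W$ is. The pseudoinverse method of \cite{CD}, in contrast, needs a threshold chosen in advance.

When $\gamma(B)\le1$, Theorem \ref{thm:cross} reaches the error $\epsilon\sqrt{MN}$ from $O((M+N)\epsilon^{-2})$ entries. The guarantee for max-norm matrix completion in \cite{FS} has an extra factor $\log^3(1/\epsilon)$ and requires a semidefinite program.

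The next lemma shows that a dominant rank-one part contributes nothing to the error of the projector.

\begin{lemma}\label{lem:one}
Let $A=pq^*+E$ be any matrix with $N$ columns, where $p,q$ are vectors, $1\le|q_j|\le\kappa$ for all $j$, and $\nu(E)\le g$ with $g>0$. Let $C=AS$. There is a random variable $\Delta$ of size at most $2\kappa g/\sqrt c$ such that every orthogonal projector $Q$ satisfies
\begin{equation}\label{eq:Q}
\big|\,\|QA\|_\xi-\|QC\|_\xi\big|\le\Big(2+\frac{\min\{\|QA\|_F,\|QC\|_F\}}g\Big)\Delta .
\end{equation}
Moreover, for all $K\ge1$,
\begin{gather}
\|C-C_K\|_\xi\le\|A-A_K\|_\xi+3\Delta,\label{eq:CK}\\
\|A-\tilde\Pi_KA\|_\xi\le\|A-A_K\|_\xi+6\Delta,\qquad\|A-\tilde\Pi_KA\|_F\le3\kappa g.\label{eq:PK}
\end{gather}
\end{lemma}

\begin{proof}
Put $t=g/\sqrt N$ and
\[
B=\begin{bmatrix}tq^*\\E\end{bmatrix},\qquad\Delta=D(B,BS).
\]
If $G$ attains $\nu(E)$, then the block diagonal matrix with blocks $2\kappa^2g^2$ and $2G$ is admissible for $B$. Hence $\nu(B)\le2\kappa g$, and Lemma \ref{lem:root} bounds the size of $\Delta$.

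The lengths $|q|$ and $|S^*q|$ lie in $[\sqrt N,\kappa\sqrt N]$, and $\|E\|_F,\|ES\|_F\le g$. Since $Qpq^*=QA-QE$ and $Qpq^*S=QC-QES$,
\begin{equation}\label{eq:Qp}
\sqrt N\,|Qp|\le g+\min\{\|QA\|_F,\|QC\|_F\}.
\end{equation}
The matrix $H=[Qp/t,\ Q]$ satisfies $HB=QA$, $HBS=QC$ and $\|H\|_2\le1+|Qp|/t$. Now \eqref{eq:D1} and \eqref{eq:Qp} give \eqref{eq:Q}.

Let $Q$ project onto the orthogonal complement of the range of $A_K$. Then $\|QA\|_F=\|A-A_K\|_F\le\|E\|_F\le g$ and $\|C-C_K\|_\xi\le\|QC\|_\xi$. So \eqref{eq:Q} gives \eqref{eq:CK}.

Now let $Q=I-\tilde\Pi_K$. Then $QC=C-C_K$ and $\|QC\|_F\le\|ES\|_F\le g$. So \eqref{eq:Q} and \eqref{eq:CK} give the first part of \eqref{eq:PK}. By \eqref{eq:Qp}, $\|QA\|_F\le|Qp||q|+g\le(2\kappa+1)g$, which gives the second.
\end{proof}

\subsection{Dependence on the separation and the wave number}

We return to kernel matrices. It remains to estimate the factorization norm of the matrix $E$ in Algorithm \ref{alg}. For the Helmholtz kernel the answer involves the Fresnel number $F=ka^2/\delta$, which also underlies directional fast methods \cite{EY}.

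\begin{lemma}\label{lem:kernel}
In each of the classes (K1)--(K3), and for every pivot, $\gamma(E)\lesssim\rho m$.
\end{lemma}

\begin{proof}
Divide the kernel by $m$, so that $m=1$ in \eqref{eq:entries}. Write
\[
x=x_*+au,\qquad y=y_*+av,\qquad\e=(x_*-y_*)/\delta,
\]
and let $f(u,v)$ be the normalized kernel. For a function $h(u,v)$, let $\gamma(h)$ be the norm of the matrix $[h(u_i,v_j)]$. Denote the pivot by $(u_0,v_0)$ and put $f_0=f(u_0,v_0)$. Then
\begin{equation}\label{eq:box}
E=\square f-\frac{(f(u,v_0)-f_0)(f(u_0,v)-f_0)}{f_0},\qquad
\square f=f(u,v)-f(u,v_0)-f(u_0,v)+f_0 .
\end{equation}
We use this identity when $\rho$ is small. When $\rho\gtrsim1$ it is enough to prove $\gamma(f)\lesssim\rho$, because $\gamma(L)\le\kappa^2$.

\medskip\noindent\emph{Step 1: a Fourier bound.} Fix a smooth cutoff $\chi(v)$ that equals $1$ on $|v|\le1/2$ and is supported in $|v|<1/(2\eta_0)$. Let $w(\omega)>0$ be a weight with $1/w\in L^2(\R^d)$, and let a hat denote the Fourier transform in $v$. Fourier inversion writes $h(u_i,v_j)$, up to a constant, as the $L^2$ pairing of $w\,\widehat{\chi h}(u_i,\cdot)$ with $e^{i\omega\cdot v_j}/w$. This gives the standard estimate
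\begin{equation}\label{eq:fourier}
\gamma(h)\lesssim\|1/w\|_{L^2}\,\sup_{|u|\le1/2}\|w\,\widehat{\chi h}(u,\cdot)\|_{L^2}.
\end{equation}

Let $s=\lfloor d/2\rfloor+1$. Suppose that on $\Omega$ the first derivatives of $f$ in $(u,v)$ are bounded by $b_1$, and those of orders $2,\dots,s+1$ by $b_2$. By the mean value theorem, $\square f$ and its $v$-derivatives up to order $s$ are $\lesssim b_2$. Apply \eqref{eq:fourier} to $\square f$ with $w^2=1+|\omega|^{2s}$. The other term in \eqref{eq:box} has rank one and entries $\lesssim b_1^2$. Hence
\begin{equation}\label{eq:b}
\gamma(E)\lesssim b_2+b_1^2 .
\end{equation}

\medskip\noindent\emph{Step 2: class (K1).} By \eqref{eq:smooth}, the derivatives of $f$ of order $n\le s+1$ are $\lesssim\theta^n$. For $\theta\le1$, \eqref{eq:b} gives $\gamma(E)\lesssim\theta^2$. For $\theta\ge1$, take $w^2=1+|\omega/\theta|^{2s}$. Then $\|1/w\|_{L^2}\lesssim\theta^{d/2}$, and $\|w\,\widehat{\chi f}\|_{L^2}\lesssim1$ by Plancherel's theorem. So $\gamma(f)\lesssim\theta^{d/2}$.

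\medskip\noindent\emph{Step 3: class (K2).} Here $F=k\delta\eta^2$ and $\rho=\eta^2+F$. With $z=u-v$,
\[
f=e^{ik\delta}e^{ika\,\e\cdot z}f_1,\qquad f_1=\frac{2e^{i\psi(z)}}{|\e+\eta z|},\qquad\psi(z)=k\delta\big(|\e+\eta z|-1-\eta\,\e\cdot z\big).
\]
For $1\le n\le3$, the derivatives of $\psi$ of order $n$ are $\lesssim F$, and those of $|\e+\eta z|^{-1}$ are $\lesssim\eta^n$. Replacing $f$ by $f_1$ multiplies the rows and columns of $E$ by scalars of modulus one. For $F\le1$ we may therefore apply \eqref{eq:b} to $f_1$, with $b_1\lesssim\eta+F$ and $b_2\lesssim\eta^2+F$. This gives $\gamma(E)\lesssim\rho$.

Now let $F\ge1$, so that $ka\ge1$. The derivatives of $\chi f_1$ up to order three are $\lesssim F^3$. Hence
\[
\big\|\,|\omega+ka\,\e|^3\,\widehat{\chi f}\,\big\|_{L^2}\lesssim F^3 .
\]
In addition, $f$ solves $(\nabla_v^2+(ka)^2)f=0$. Consequently
\[
(\nabla_v^2+(ka)^2)(\chi f)=2\nabla\chi\cdot\nabla_vf+f\,\nabla^2\chi,
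\]
and the right side has $L^2$ norm $\lesssim ka$. Since $\big||\omega|^2-(ka)^2\big|\ge ka\,\big||\omega|-ka\big|$, we get $\|(|\omega|-ka)\widehat{\chi f}\|_{L^2}\lesssim1$. Thus $\|w\,\widehat{\chi f}\|_{L^2}\lesssim1$ for the weight
\[
w^2=1+(|\omega|-ka)^2+F^{-6}|\omega+ka\,\e|^6 .
\]

To estimate $\|1/w\|_{L^2}$, split $\R^3$ into the ball $|\omega+ka\,\e|\le F$, indexed by $n=0$, and the shells $2^{n-1}F<|\omega+ka\,\e|\le2^nF$, $n\ge1$. On the $n$th piece, $w^2\ge(|\omega|-ka)^2+2^{6(n-1)}$. Any sphere meets a ball of radius $2^nF$ in a set of area at most $4\pi(2^nF)^2$. In polar coordinates we obtain
\[
\int\frac{d\omega}{w^2}\le\sum_{n\ge0}4\pi(2^nF)^2\int_{\R}\frac{dt}{t^2+2^{6(n-1)}}=32\pi^2F^2\sum_{n\ge0}2^{-n}.
\]
So \eqref{eq:fourier} gives $\gamma(f)\lesssim F\le\rho$.

\medskip\noindent\emph{Step 4: class (K3).} We avoid Step 1, whose constants depend on $d$. Suppose first that $\eta\le1/12$. Put
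\[
h=|x-y|^2/\delta^2-1=2\eta\,\e\cdot(u-v)+\eta^2|u-v|^2 .
\]
Since $|u_i|,|v_j|\le1/2$, we have $\gamma(\e\cdot(u-v))\le1$ and $\gamma(|u|^2+|v|^2-2u\cdot v)\le1$. So $\gamma(h)\le3\eta$.

The function $\phi(2\delta)^{-1}\int e^{-t\delta^2(1+z)}d\mu(t)$ is holomorphic and bounded by $\kappa$ in $|z|<1/2$. Hence $f=\sum_n\alpha_nh^n$ with $|\alpha_n|\le\kappa2^n$. By submultiplicativity,
\[
f=\alpha_0+2\alpha_1\eta\,\e\cdot(u-v)+f_2,\qquad\gamma(f_2)\le2\kappa\eta^2+\kappa\sum_{n\ge2}(6\eta)^n\le74\kappa\eta^2 .
\]
The operation $\square$ annihilates the first two terms, so $\gamma(\square f)\le4\gamma(f_2)$. Also $|f-\alpha_0|\le12\kappa\eta$. Now \eqref{eq:box} gives $\gamma(E)\lesssim\eta^2$.

For $\eta\ge1/12$, put $x'=a(u+\e/2)$ and $y'=a(v-\e/2)$. Then $x-y=(\delta-a)\e+x'-y'$, and
\[
e^{-t|x-y|^2}=e^{-t(\delta-a)^2}\;e^{-2t(\delta-a)\e\cdot x'}\;e^{2t(\delta-a)\e\cdot y'}\;e^{-t|x'-y'|^2}.
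\]
The two middle factors are at most $1$, because $\e\cdot x'\ge0\ge\e\cdot y'$. The last factor is a positive semidefinite kernel with unit diagonal, so its norm $\gamma$ is at most $1$. Integrating in $t$ gives $\gamma(f)\le\phi(\delta-a)/\phi(2\delta)\le\kappa\lesssim\rho$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A$ come from a kernel of class (K1), (K2) or (K3), with arbitrary targets and sources in the two balls. Let $c,r\ge1$, $n=\min\{c,r\}$ and $\ell\ge1$. With probability at least $1-8e^{-\ell}$, the following hold for all $K\ge1$ and $\xi=2,F$:
\begin{align}
\|A-\tilde\Pi_KA\|_\xi-\|A-A_K\|_\xi&\lesssim\rho\sqrt{\ell/c}\;\|A\|_F,\label{eq:m1}\\
\|A-\Pi_KA\|_\xi-\|A-A_K\|_\xi&\lesssim\rho\sqrt{\ell/n}\;\|A\|_F,\label{eq:m2}\\
\|A-\hat A\|_F&\lesssim\rho\sqrt{\ell/n}\;\|A\|_F.\label{eq:m3}
\end{align}
The root mean squares of the left sides satisfy the same bounds with $\ell=1$.
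\end{theorem}

\begin{proof}
We have $\|A\|_F\ge m\sqrt{MN}$. By Lemma \ref{lem:kernel} there is a number $g>0$ with $\Gamma(E)\le g\lesssim\rho\|A\|_F$. Write $L=pq^*$. By \eqref{eq:entries}, the moduli of the entries of $q$ vary by a factor of at most $\kappa$, and so do those of $p$. We may scale either vector so that these moduli lie in $[1,\kappa]$. Lemma \ref{lem:one} then bounds the left side of \eqref{eq:m1} by $6\Delta$.

For \eqref{eq:m2}, condition on $S$. Apply Lemma \ref{lem:one} to $C^*=(S^*q)p^*+(ES)^*$ with the sampling matrix $T$. This is allowed because $\nu((ES)^*)\le g$ by \eqref{eq:chain}. The projector in that lemma is now $P=V_KV_K^*$. We obtain a variable $\Delta'$ of size at most $2\kappa g/\sqrt r$ such that
\[
\|C-CP\|_\xi\le\|C-C_K\|_\xi+6\Delta',\qquad\|C-CP\|_F\le3\kappa g .
\]
Let $Q=I-\Pi_K$. Since $QCP=0$, we have $\|QC\|_\xi\le\|C-CP\|_\xi$. By \eqref{eq:Q} and \eqref{eq:CK},
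\[
\|QA\|_\xi\le\|QC\|_\xi+(2+3\kappa)\Delta\le\|A-A_K\|_\xi+(5+3\kappa)\Delta+6\Delta' .
\]

Finally, $A-\hat A=E-\cX(E)$. Theorem \ref{thm:cross} bounds its norm by $Z_1+Z_2$, with sizes at most $g/\sqrt c$ and $2g/\sqrt r$. None of $\Delta,\Delta',Z_1,Z_2$ depends on $K$ or $\xi$. A union bound over these four variables gives the probability statement, and their second moments give the last assertion.
\end{proof}

To compare with \eqref{eq:old}, let $\theta\le1$. Outside this range, \eqref{eq:old} is no stronger than the bound of \cite{DKM} for general matrices. Squaring \eqref{eq:m1} gives
\[
\E\|A-\tilde\Pi_KA\|_\xi^2-\|A-A_K\|_\xi^2\lesssim\frac{\theta^2}{\sqrt c}\,\|A-A_K\|_\xi\|A\|_F+\frac{\theta^4}c\,\|A\|_F^2 .
\]
Since $\|A-A_K\|_F\lesssim\theta^2\|A\|_F$, the factor $\theta\sqrt{K/c}$ in \eqref{eq:old} always improves to $\theta^4/\sqrt c$. It improves to $\theta^4/c$ once the truncation error is below the sampling error. Because the bounds hold for all $K$ at once, the rank may be chosen after seeing the sample.

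\medskip\noindent\textbf{Remarks.}
(1) In \cite{CC} the rows of $A$ carry densities. Estimate \eqref{eq:m1} holds for $\operatorname{diag}(w)A$ with any nonzero vector $w$. Indeed, $\nu(\operatorname{diag}(w)E)\le\sqrt N|w|\gamma(E)$ by \eqref{eq:nu}, while $\|\operatorname{diag}(w)A\|_F\ge\sqrt N|w|m$.

(2) The proof in \cite{CC} is carried out for probabilities $\pi_j$ proportional to the squared column norms, with scaling $(c\pi_j)^{-1/2}$. These satisfy $\kappa^{-2}\le N\pi_j\le\kappa^2$, and \eqref{eq:m1} holds for them too. One replaces $G$ by $\kappa^2G$ in Lemma \ref{lem:root}, and uses $|S^*q|\ge\sqrt N/\kappa$ and $\|ES\|_F\le\kappa g$ in Lemma \ref{lem:one}.

\subsection{A matching lower bound}

We place most of the sources on a plane about which the targets are symmetric. The columns of these sources are even vectors, so they give no information about the odd part of the other columns.

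\begin{theorem}\label{thm:lower}
Let $0<\eta\le\eta_0$, $\delta>0$, $k\ge0$ and $c\ge1$. Consider class (K1) with $d\ge2$, class (K2), or class (K3) with $d\ge3$. There is a kernel in the class, with constants independent of $\eta,\delta,k,c$, and there are arbitrarily large sets of distinct targets and sources, such that
\begin{equation}\label{eq:lower}
\E\min_Z\|A-CZ\|_F^2\gtrsim\min\{1,\rho^2/c\}\,\|A\|_F^2 .
\end{equation}
\end{theorem}

\begin{proof}
By scaling, assume $\delta=1$. Class (K3) contains $1/|x-y|$, so that case follows from (K2) with $k=0$.

We parametrize targets and sources by $u,v\in\R^{d'}$, with $d'=d$ in (K1) and $d'=2$ in (K2), and write $f(u,v)$ for the kernel. Let $\bar u$ be $u$ with the sign of its last coordinate changed. In both constructions $|f|\le1$, and the odd part
\[
o(u,v)=\tfrac12\big(f(u,v)-f(\bar u,v)\big)
\]
vanishes when $v_{d'}=0$. Put $b=1/(4\sqrt{d'})$ and $\mathcal Q=[0,b]^{d'-1}\times[b/2,b]$. Give $\mathcal Q$ normalized Lebesgue measure. Let $h$ and $\sigma$ be the Hilbert--Schmidt norm and the operator norm of the kernel $o$ on $L^2(\mathcal Q)$. We will show that
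\begin{equation}\label{eq:hs}
h^2\gtrsim\min\{1,\rho^2\},\qquad\sigma\lesssim1/\rho\quad\text{if }\rho\ge2 .
\end{equation}

We use one elementary fact. If $\Psi'\asymp\lambda$ on $[b/2,b]$, then the mean of $\sin^2\Psi$ there is $\gtrsim\min\{1,\lambda^2\}$. This follows by a change of variable, since the mean of $\sin^2$ over an interval of length $l$ is at least $(1-|\sin l|/l)/2$.

\medskip\noindent\emph{Step 1: class (K1).} Take $x=x_*+\eta u$, $y=y_*+\eta v$ and $f=e^{i\lambda u\cdot v}$, where $\lambda=\min\{\theta,\theta^2\}$. On $\Omega$, a derivative of $f$ of order $n$ is $O(\lambda^n)$ if $\theta\ge1$ and $O(\lambda^{\lceil n/2\rceil})$ if $\theta\le1$. Both are $O(\theta^n)$, so \eqref{eq:smooth} holds. Since $|o|=|\sin(\lambda u_dv_d)|$, we get $h^2\gtrsim\min\{1,\lambda^2\}=\min\{1,\rho^2\}$. Plancherel's theorem gives $\sigma\lesssim\lambda^{-d/2}$. This proves \eqref{eq:hs}.

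\medskip\noindent\emph{Step 2: class (K2).} Take $x=(\eta u,1)$ and $y=(\eta v,0)$. For $u,v\in\mathcal Q$ put
\[
t_-=\sqrt{1+\eta^2|u-v|^2},\qquad t_+=\sqrt{1+\eta^2|\bar u-v|^2},\qquad\Phi=t_+-t_-=\frac{4\eta^2u_2v_2}{t_++t_-}\asymp\eta^2 .
\]
A direct calculation gives
\[
4|o|^2=\frac{\Phi^2}{t_+^2t_-^2}+\frac{4\sin^2(k\Phi/2)}{t_+t_-}.
\]
Let $\beta(t)=t\,(1+\eta^2(u_1-v_1)^2+t^2)^{-1/2}$. Then $\beta'\asymp1$ for $|t|\le1$, and therefore
\[
\partial_{v_2}\Phi=\eta\big[\beta(\eta(v_2+u_2))-\beta(\eta(v_2-u_2))\big]\asymp\eta^2 .
\]
With $F=k\eta^2$, it follows that $h^2\gtrsim\eta^4+\min\{1,F^2\}\gtrsim\min\{1,\rho^2\}$.

In the variables $\eta u$ and $\eta v$, the kernel $f$ is a restriction of convolution on $\R^2$ with
\[
\chi_0(z)\,e^{ik\sqrt{1+|z|^2}}\big/\sqrt{1+|z|^2},
\]
where $\chi_0$ is a fixed smooth cutoff equal to $1$ on the unit disc. The Fourier transform of this function at $\omega$ is the Fourier transform at $(\omega,-k)$ of a fixed measure on the hyperboloid $\{(z,\sqrt{1+|z|^2})\}$. A smooth, compactly supported density on a surface in $\R^3$ with nonzero Gaussian curvature has a Fourier transform that decays like the inverse of the frequency \cite[Ch.~VIII, \S3]{St}. So the convolution has norm $O(1/k)$ on $L^2(\R^2)$. Normalizing the measure on $\eta\mathcal Q$ gives $\sigma\lesssim1/F$. If $\rho\ge2$ then $F\ge\rho/2$, and \eqref{eq:hs} follows.

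\medskip\noindent\emph{Step 3: the point sets.} Let $u_1,\dots,u_n$ be the cell centers of a uniform grid on $\mathcal Q$. Put
\[
H=[o(u_i,u_j)]\in\C^{n\times n},\qquad s=\|H\|_F^2/\|H\|_2^2\ge1 .
\]
As the grid is refined, uniform continuity of $o$ gives $\|H\|_F/n\to h$ and $\|H\|_2/n\to\sigma$. By \eqref{eq:hs}, all sufficiently fine grids satisfy
\[
\|H\|_F^2\gtrsim n^2\min\{1,\rho^2\},\qquad s\gtrsim\max\{1,\rho^2\}.
\]
Take the $M=2n$ targets $u_i,\bar u_i$. Take $N=n\lceil2c/s\rceil$ sources, namely $u_1,\dots,u_n$ and any $N-n$ distinct points with $v_{d'}=0$ and $|v|\le1/2$.

For a vector $z$ indexed by the targets, let $(Jz)_i=(z(u_i)-z(\bar u_i))/2$. Then $\|J\|_2\le1$ and $JA=[H,\ 0]$. Let $n'$ be the number of samples that fall among the first $n$ columns. Then $\rank JC\le n'$, so the Eckart--Young theorem gives, for every $Z$,
\[
\|A-CZ\|_F^2\ge\|JA-JCZ\|_F^2\ge\|H\|_F^2-n'\|H\|_2^2 .
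\]
Now $\E n'=cn/N\le s/2$ and $\|A\|_F^2\le MN$. Hence
\[
\frac{\E\min_Z\|A-CZ\|_F^2}{\|A\|_F^2}\ge\frac{\|H\|_F^2}{4n^2\lceil2c/s\rceil}
\gtrsim\min\{1,\rho^2\}\,\min\Big\{1,\frac{\max\{1,\rho^2\}}c\Big\}.
\]
The last expression equals $\min\{1,\rho^2/c\}$.
\end{proof}

Both $\tilde\Pi_KA$ and $\Pi_KA$ have the form $CZ$, and their errors never exceed $\|A\|_F$. Take $r\ge c$, and take $K$ so large that the truncation error is negligible. Theorems \ref{thm:main} and \ref{thm:lower} then show that the worst-case relative Frobenius error of either projector, in root mean square, has the exact order
\[
\min\{1,\rho/\sqrt c\}.
\]
The lower bound also applies to $\hat A$ when the pivot source lies on the plane of symmetry, since $J$ then annihilates the pivot column.

\section{Hierarchical compression for general data sets}

Now let $A$ be the $N\times N$ interaction matrix of a single point set in fixed dimension, with its diagonal entries prescribed. We use the $\mathcal H$-matrix partition \cite{Ha} adopted in \cite{CC}. A cube of diameter $a_0$ containing the points is subdivided dyadically over $n_L$ levels. Two cubes on the same level are admissible if their diameter is at most $\eta$ times the distance between their centers, where $\eta\le\eta_0$. Pairs that are not admissible are subdivided until the last level is reached.

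Apply Algorithm \ref{alg} with $r=c$ to each admissible block that has more than $c$ rows and more than $c$ columns. Keep all other blocks exact, and call the result $\hat A$. Let $A_{\rm far}$ be the part of $A$ that lies in admissible blocks.

\begin{theorem}
Suppose that all admissible blocks belong to one of the classes (K1)--(K3), with common constants, and let $\rho_{\max}$ be their largest value of $\rho$. Then
\[
\big(\E\|A-\hat A\|_F^2\big)^{1/2}\lesssim\frac{\rho_{\max}}{\sqrt c}\,\|A_{\rm far}\|_F .
\]
For fixed $d$ and $\eta$, the far field takes $O(c\,n_LN)$ kernel evaluations and $O(c^2n_LN)$ operations to construct, and $O(c\,n_LN)$ operations to apply.
\end{theorem}

\begin{proof}
The blocks are disjoint, so their squared errors add. Summing the mean-square form of \eqref{eq:m3} over the blocks gives the estimate.

The parents of an admissible pair in the partition are not admissible. Hence each cube occurs in a number of blocks bounded in terms of $d$ and $\eta$. The row and column counts of the admissible blocks on one level therefore sum to $O(N)$. The operation counts now follow from those of Algorithm \ref{alg}, which also cover an exact block with at most $c$ rows or columns.
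\end{proof}

For the kernel $|x-y|^{-\tau}$ we have $\rho_{\max}\le\eta^2$, and for the Helmholtz kernel $\rho_{\max}\le\eta^2(1+ka_0)$. Suppose that $n_L=O(\log N)$ and that each leaf holds $O(1)$ points. Then, for fixed $ka_0$, a relative error $\epsilon$ in the sense of the theorem costs $O(\epsilon^{-2}N\log N)$ operations per product.

\section{Conclusion and discussion}

We have determined the worst-case error of uniform column sampling for far-field kernel matrices. In the Frobenius norm it has order $\min\{1,\rho/\sqrt c\}$, with $\rho=\eta^2(1+k\delta)$ for the Laplace and Helmholtz kernels in three dimensions. The upper bound does not depend on the rank, the size of the block or the distribution of the points. It holds for the projector computed by the HRCM, and the polar cross approximation attains it from the sampled entries alone.

The result also quantifies the loss of accuracy at high frequency reported in \cite{CC}. For a fixed accuracy in the worst case, the number of uniform samples must grow like the square of the Fresnel number $ka^2/\delta$, and this growth is sufficient.

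These are worst-case statements about uniform sampling. Well-spread point sets can behave much better, and methods that use the geometry or pivot adaptively are not subject to Theorem \ref{thm:lower}. We have not optimized the constants or tested the algorithm numerically. Two questions remain: the sharp order in the spectral norm at high frequency, and the extension of the bounds for the projectors to kernels that vanish within a block.

\end{document}
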